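# Conservative generators avoid nonsense: characterizing learnability with invalidity queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative model can fit its training data well and still produce invalid outputs. Hanneke, Kalai, Kamath and Tzamos (2018) study a learner that may ask whether outputs are invalid and must compete with the best valid model in a given family. For infinite families, their guarantees require uniform convergence of the loss and, in addition, control of the supports or of a total-variation cover. We show that the additional requirement is never needed. For every continuous convex loss, a class of bounded densities is learnable with invalidity queries, uniformly over base measures, if and only if its loss class has finite fat-shattering dimension at every scale. This is also exactly when the class is learnable with no validity constraint. For excess loss $\varepsilon_1$, invalidity budget $\alpha$ and excess invalidity $\varepsilon_2$, we use $\tilde O\big(d/(\varepsilon_1(\varepsilon_2+\alpha\varepsilon_1))\big)$ queries, where $d$ is the dimension at a scale proportional to $\varepsilon_1$. This is optimal up to logarithmic factors, and it shows that a positive budget can be met exactly. The main step transfers the conservative classifiers of Sharma and Sun (2025) from labels to densities.

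## 1 Introduction

Imagine a laboratory that fits a generative model to a database of stable molecules. The model with the best likelihood may spend much of its probability on molecules that fall apart, and the database gives no warning of this because it contains only successes. The laboratory can test a proposed molecule, but tests are expensive. It wants to fit the data as well as any acceptable model in its family does, while running few tests.

Hanneke, Kalai, Kamath and Tzamos (2018), henceforth HKKT, formalize this task. They show that proper learning can require exponentially many queries, and that improper learning of a finite family $Q$ requires few. If the benchmark must be fully valid, they use $O(\log|Q|/(\varepsilon_1^2\varepsilon_2))$ queries. If it may be invalid with probability $\alpha$ and the loss is convex, they use $\tilde O(\log^2|Q|/(\varepsilon_1^3\varepsilon_2^3))$ queries.

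Their work leaves open which infinite families are learnable. They estimate losses using the fat-shattering dimension. To control invalidity, they also need finite VC-dimension of the supports or a finite total-variation cover. A second condition looks unavoidable, since loss is measured on the data, whereas invalidity is measured on the model's own outputs, which may lie far from the data. Moreover, $\varepsilon_2$ may be much smaller than $\varepsilon_1$.

We show that the first condition is enough, using an idea from learning with improving agents. There, false positives are costly, while agents who are narrowly rejected can repair the error themselves. Sharma and Sun (2025, Section 5) therefore take a ball of hypotheses around a rough estimate and accept a point only if the whole ball accepts it. The rough estimate becomes a classifier that accepts nothing the target rejects.

Generation has the same asymmetry. Too much density at a point can produce nonsense, while slightly too little costs only a little loss. We therefore lower a rough estimate, point by point, to the least density that has nearly the same loss. Approximation at the coarse scale $\varepsilon_1$ then becomes *domination* by the benchmark, and a dominated model inherits the benchmark's validity, whatever the invalid set may be.

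### 1.1 Contributions

- **Learnability for any base measure.** In Section 3 we characterize learnability with invalidity queries for continuous convex losses. The same condition is sufficient for every bounded monotone loss, including the capped log-loss, at every budget.

- **Conservative lists.** In Section 4 we reduce an infinite family to a finite list without making any queries. Some member of the list nearly matches the benchmark's loss and is nearly dominated by it.

- **Meeting the budget exactly.** In Section 5 we choose from the list by a risk-averse weighted vote. For convex losses the total cost is $\tilde O(d/(\varepsilon_1(\varepsilon_2+\alpha\varepsilon_1)))$ queries, even with noisy answers. This stays finite at $\varepsilon_2=0$ when $\alpha>0$.

- **A lower bound across budgets.** In Section 6 we show that this rate is optimal up to logarithms for all $\alpha\le 1/2$, however many samples the learner has.

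Our results concern samples and queries. We do not address the separate question of computational efficiency raised by HKKT.

### 1.2 Related work

The closest work is HKKT. Rittler and Chaudhuri (2024) reduce the query cost when the data distribution belongs to the family or the valid region belongs to a known VC class. We assume neither. Appendix A gives further comparisons and credits the techniques we borrow.

## 2 Model

Let $X$ be countable and let $F\subseteq[0,1]^X$ be a class of densities. A *base measure* is a function $\mu:X\to[0,\infty)$. The mass of $f\ge0$ is $|f|=\sum_x\mu(x)f(x)$. A *model* is any $f:X\to[0,1]$ with $|f|\le1$. It generates $x$ with probability $\mu(x)f(x)$, and otherwise a dummy valid symbol $\bot$, as HKKT also allow. The learner knows $F$ and $\mu$ and competes with
$$Q=\{f\in F:|f|\le1\}.$$
Counting measure gives the discrete setting of HKKT. Other choices express densities relative to a fine grid or a rescaled pretrained generator.

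The data distribution $p$ on $X$ and the invalidity function $\mathrm{Inv}:X\to[0,1]$ are unknown, with $\mathrm{Inv}=0$ on the support of $p$. Fix a non-increasing loss $L:[0,1]\to[0,1]$. (For range $[0,M]$, divide $L$ and $\varepsilon_1$ by $M$.) Define
$$\mathrm{Loss}(f)=\mathbb E_{x\sim p}L(f(x)),\qquad \mathrm{Inv}(f)=\sum_x\mu(x)f(x)\mathrm{Inv}(x).$$
For a known budget $\alpha\in[0,1]$, let
$$\mathsf{OPT}_\alpha=\inf\{\mathrm{Loss}(f):f\in Q,\ \mathrm{Inv}(f)\le\alpha\}.$$
We consider instances in which this set is nonempty.

The learner draws i.i.d. samples from $p$ and adaptively queries values of $\mathrm{Inv}$. Our algorithms need only a fresh random bit with mean $\mathrm{Inv}(x)$, which an exact answer can simulate. Our lower bounds hold with exact, binary answers.

**Definition 1.** A learner *$(\varepsilon_1,\varepsilon_2,\delta)$-learns $F$ at budget $\alpha$* if, for all $\mu$, $p$ and $\mathrm{Inv}$, with probability at least $1-\delta$ it outputs a model $h$ with
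$$\mathrm{Loss}(h)\le\mathsf{OPT}_\alpha+\varepsilon_1,\qquad \mathrm{Inv}(h)\le\alpha+\varepsilon_2.$$
The class is *learnable at budget $\alpha$* if this is possible for all $\varepsilon_1,\varepsilon_2,\delta\in(0,1/2]$, with finite sample and query bounds that do not depend on $\mu$, $p$ or $\mathrm{Inv}$. It is *learnable without constraints* if the same holds under the promise $\mathrm{Inv}\equiv0$.

The output need not belong to $F$. Uniformity over $\mu$ excludes bounds that depend on how finely the domain is discretized.

## 3 Characterizing learnability for any base measure

### 3.1 Fat-shattering dimension

A class $G\subseteq[0,1]^X$ *$\gamma$-shatters* $x_1,\dots,x_D$ if there are witnesses $r_1,\dots,r_D$ such that, for each $I\subseteq[D]$, some $g\in G$ has $g(x_i)\ge r_i+\gamma$ for $i\in I$ and $g(x_i)\le r_i-\gamma$ otherwise. The supremum of such $D$ is $\mathrm{fat}_\gamma(G)$. The *loss class* is $L\circ F=\{L\circ f:f\in F\}$.

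In this subsection, $\gamma\in(0,1/2]$ and $d\ge\max\{1,\mathrm{fat}_{\gamma/4}(G)\}$. We write $\hat{\mathbb E}$ for a sample average. We use two published results.

**Fact 2** (Alon et al., 1997; see Anthony and Bartlett, 1999, Theorem 12.8). *On any $m$ points, $G$ can be covered by $\exp(Cd\ln^2(2m/\gamma))$ sup-norm balls of radius $\gamma$, where $C$ is an absolute constant.*

**Fact 3** (Pollard's inequality, in the form of Haussler, 1992). *Let $\kappa\in(0,1)$ and $b>0$. Suppose that a class $\Psi\subseteq[0,1]^X$ has an $L_1(\rho)$ cover of radius $\kappa b/8$ and size at most $N$ for every finitely supported distribution $\rho$. For $n$ i.i.d. samples, with probability at least $1-4Ne^{-\kappa^2bn/16}$,*
$$|\hat{\mathbb E}\psi-\mathbb E\psi|\le\kappa\,(b+\hat{\mathbb E}\psi+\mathbb E\psi)\quad\text{for all }\psi\in\Psi.$$

We need nets whose accuracy is coarse but whose exceptional set is very small.

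**Lemma 4.** *For every distribution $\rho$ and $\tau\in(0,1/2]$, there is $G_0\subseteq G$ with $\ln|G_0|=O(d\ln^2\frac d{\gamma\tau})$ such that each $g\in G$ has some $g_0\in G_0$ with $\rho(|g-g_0|>2\gamma)\le\tau$.*

*Proof.* Suppose that $P\ge2$ members of $G$ pairwise satisfy $\rho(|g-g'|>2\gamma)>\tau$. Draw $m=\lceil2\ln P/\tau\rceil$ points from $\rho$. A given pair stays within $2\gamma$ on all of them with probability at most $P^{-2}$. Hence some $m$ points separate every pair by more than $2\gamma$. Fact 2 gives
$$\ln P\le Cd\ln^2\frac{6\ln P}{\gamma\tau},$$
so $\ln P=O(d\ln^2\frac d{\gamma\tau})$. Take $G_0$ to be a maximal separated family. ∎

**Lemma 5.** *Fix $\phi:X\times[0,1]\to[0,1]$ that is 1-Lipschitz in its second argument. With $O\big((d\ln^2(d/\gamma)+\ln(1/\delta))/\gamma\big)$ samples, with probability at least $1-\delta$, every function $\psi(x)=\phi(x,g(x))$ with $g\in G$ satisfies*
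$$\mathbb E\psi\le2\hat{\mathbb E}\psi+36\gamma,\qquad \hat{\mathbb E}\psi\le2\mathbb E\psi+36\gamma.$$

*Proof.* Lemma 4 with $\tau=\gamma$ gives $L_1$ covers of $G$ of radius $3\gamma$. Applying $\phi$ does not increase distances. Use Fact 3 with $\kappa=1/3$ and $b=72\gamma$, and rearrange. ∎

### 3.2 Our characterization

We first state the quantitative upper bound, which is proved in Sections 4 and 5.

**Theorem 6.** *Let $\varepsilon_1,\delta\in(0,1/2]$ and $\varepsilon_2\in[0,1/2]$. Suppose that $d=\max\{1,\mathrm{fat}_{\varepsilon_1/800}(L\circ F)\}$ is finite, and put*
$$\Lambda(z)=d\ln^2\frac d{\varepsilon_1z}+\ln\frac1\delta,\qquad \eta=\varepsilon_2+\alpha\varepsilon_1.$$
*Then $F$ can be $(\varepsilon_1,\varepsilon_2,\delta)$-learned at budget $\alpha$ with the following resources.*

1. *If $L$ is convex and $\eta>0$: $O(\Lambda(\eta)/\varepsilon_1^2)$ samples and $O\big(\Lambda(\eta)/(\varepsilon_1\eta)\big)$ queries.*
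2. *For any $L$, if $\varepsilon_2>0$: $O(\Lambda(\varepsilon_2)/\varepsilon_1^2)$ samples and $O\big(\Lambda(\varepsilon_2)(\alpha+\varepsilon_2)/(\varepsilon_1\varepsilon_2^2)\big)$ queries.*

The scale at which the dimension is measured does not depend on $\varepsilon_2$. Our main result is that the hypothesis of this theorem is also necessary.

**Theorem 7.** *If $L$ is continuous and convex, the following are equivalent.*

- (a) *$F$ is learnable without constraints.*
- (b) *$\mathrm{fat}_\gamma(L\circ F)<\infty$ for every $\gamma>0$.*
- (c) *$F$ is learnable at some budget.*
- (d) *$F$ is learnable at every budget, and at positive budgets even with $\varepsilon_2=0$.*

*Proof.* Theorem 6 gives (b)$\Rightarrow$(d), and (d)$\Rightarrow$(c)$\Rightarrow$(a) is immediate. For (a)$\Rightarrow$(b), we choose a base measure under which a model can afford high density on only a few of the shattered points.

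Suppose that $L\circ F$ $\gamma$-shatters arbitrarily large sets. Choose an integer $k\ge2$ such that $|u-v|\le1/k$ implies $|L(u)-L(v)|\le\gamma/2$. By the pigeonhole principle, for every $s$ there are $sk$ shattered points whose witnesses lie within $\gamma/2$ of a common value $r$. For each subset $\sigma$ of these points, some $f_\sigma\in F$ has loss at most $r-\gamma/2$ on $\sigma$ and at least $r+\gamma/2$ on the others.

Let $a=\max\{u:L(u)\ge r+\gamma/2\}$. Since $L(a)-L(1)\ge\gamma$, we have $a+1/k\le1$. By the choice of $k$, $L(a+1/k)\ge r$. Give each of the $sk$ points base measure $1/(s(ka+1))$, and all other points measure zero.

Split the points into $s$ groups of size $k$. Let $\sigma$ contain one uniformly random point from each group, let $p$ be uniform on $\sigma$, and let $\mathrm{Inv}\equiv0$. We have $f_\sigma\le1$ on $\sigma$ and $f_\sigma\le a$ on the other $s(k-1)$ points. Thus $|f_\sigma|\le1$, and the benchmark loss is at most $r-\gamma/2$.

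Any output $h$ has average at most $a+1/k$ over the $sk$ points. By Jensen's inequality, the average of $L\circ h$ is at least $r$. Condition on the learner's $n$ samples and its coins. In the unseen groups, the points of $\sigma$ remain independent and uniform. Hence $\mathrm{Loss}(h)$ has conditional mean at least $r-n/s$ and variance at most $1/(4s)$.

If $s\ge\max\{8n/\gamma,64/\gamma^2\}$, Chebyshev's inequality gives $\mathrm{Loss}(h)>r-\gamma/4$ with probability at least $3/4$. So no finite $n$ suffices for $\varepsilon_1=\gamma/4$ and $\delta=1/4$. ∎

### 3.3 Discussion

The following class has a simple loss class but neither of the additional properties used by HKKT.

**Example 8** (Kernel densities). Let $\varphi$ map $X$ into the unit ball of a Hilbert space, let $L(u)=1-u$, and let
$$F=\{x\mapsto\max(0,\langle w,\varphi(x)\rangle):\|w\|\le1\}.$$
If $D$ points are $\gamma$-shattered, the underlying linear functions shatter them too. Averaging over random signs gives $\gamma D\le\mathbb E\|\sum_i\pm\varphi(x_i)\|\le\sqrt D$, so $D\le\gamma^{-2}$. Thus $\tilde O(1/(\varepsilon_1^3\eta))$ queries suffice for every feature map and base measure. Yet already for infinitely many orthonormal features and counting measure, the supports have infinite VC-dimension and the family is not totally bounded in total variation.

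Theorem 6 applies to each fixed base measure. The equivalence in Theorem 7, however, needs the quantifier over all of them.

**Example 9** (A fixed base measure). Let $X$ be a disjoint union of blocks $X_k$, where $X_k$ has $2k$ points of measure $1/(2k)$ each. Let $F$ consist of the indicators of subsets of a single block, and let $L(u)=1-u$. Without constraints, it suffices to output the indicator of the most frequently sampled block.

Now make only a random half $V$ of $X_k$ valid, and let $p$ be uniform on $V$. Then $\mathsf{OPT}_0=0$. For fixed sample and query bounds, the averages of the output on $V$ and on $X_k\setminus V$ differ by $o(1)$ in probability as $k\to\infty$. Loss at most $1/4$ therefore forces invalidity at least $3/8-o(1)$.

## 4 Conservative lists

The reduction has two steps. We first use the data to find an *envelope* $W$ of bounded mass such that clipping any model at $W$ costs little loss. This confines all possible nonsense to a known finite measure. We then take a net under that measure and lower each of its members conservatively.

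Given $\gamma\in(0,1/2]$ and $\xi\in(0,1]$, let $\tau=\gamma\xi/3$ and define
$$S(u)=(1-\tau)\inf\{v\in[0,1]:L(v)\le L(u)+2\gamma\}+\tau u.$$
The infimum is the density version of the positive agreement region used by Sharma and Sun. The term $\tau u$ accommodates discontinuous losses. We have
$$S(u)\le u,\qquad L(S(u))\le L(u)+2\gamma,\tag{1}$$
where the second inequality holds because $S(u)$ either equals $u$ or strictly exceeds the infimum. Also,
$$L(v)\le L(u)+2\gamma\ \Longrightarrow\ S(u)\le v+\tau u.\tag{2}$$

**Algorithm 1: Conservative list.** Each batch is fresh and has the size given by Lemma 5 for failure probability $\delta/(\lceil1/\gamma\rceil+1)$.

1. Set $W\equiv0$.
2. Repeat at most $\lceil1/\gamma\rceil$ times: draw a batch. If some $f\in Q$ has $\hat{\mathbb E}(L\circ W-L\circ f)_+>38\gamma$, set $W\leftarrow\max(W,f)$. Otherwise exit the loop.
3. Let $\nu(x)=\mu(x)W(x)/|W|$, or any distribution if $|W|=0$. Draw one more batch, with empirical distribution $\hat p$.
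4. Choose $Q_0\subseteq Q$ with one model for each member of a net of $L\circ Q$ from Lemma 4, using $\rho=(\nu+\hat p)/2$ and $\tau$.
5. Output the list $\{\min(S\circ f_0,W):f_0\in Q_0\}$.

**Theorem 10.** *Let $d\ge\max\{1,\mathrm{fat}_{\gamma/4}(L\circ F)\}$. Algorithm 1 uses $O\big((d\ln^2(d/\gamma)+\ln(1/\delta))/\gamma^2\big)$ samples and no queries. It outputs $N$ models, where $\ln N=O(d\ln^2\frac d{\gamma\xi})$. For each fixed $f^*\in Q$, with probability at least $1-\delta$, one of them, $\tilde f$, satisfies*
$$\mathrm{Loss}(\tilde f)\le\mathrm{Loss}(f^*)+156\gamma,\qquad |(\tilde f-f^*)_+|\le\xi.$$
*In particular, $\mathrm{Inv}(\tilde f)\le\mathrm{Inv}(f^*)+\xi$ for every invalidity function.*

*Proof.* The sample and size bounds follow from Lemmas 4 and 5. The outputs are models by (1).

Write $g^*=L\circ f^*$. Apply Lemma 5, conditionally on the past, to each batch of step 2 with $\phi(x,z)=(L(W(x))-z)_+$. Apply it to the last batch with $\phi(x,z)=|z-g^*(x)|$. With probability at least $1-\delta$ all these applications succeed, and we assume that they do.

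*The envelope.* Monotonicity gives
$$L\circ\max(W,f)=L\circ W-(L\circ W-L\circ f)_+.$$
Each update has empirical gain above $38\gamma$, so it lowers $\mathbb E_pL(W(x))$ by more than $\gamma$. There are therefore fewer than $1/\gamma$ updates. It follows that $|W|\le1/\gamma$ and that the loop ends by its exit condition. Consequently,
$$\mathbb E_p(L\circ W-L\circ f)_+\le112\gamma\quad\text{for all }f\in Q.\tag{3}$$

*Domination.* Choose $f_0\in Q_0$ such that $B=\{|L\circ f_0-g^*|>2\gamma\}$ has $\rho(B)\le\tau$. Then $\nu(B)\le2\tau$ and $\hat p(B)\le2\tau$. Let $\tilde f=\min(S\circ f_0,W)$. Outside $B$, (2) gives $\tilde f\le f^*+\tau f_0$. On $B$, we use $\tilde f\le W$. Therefore
$$|(\tilde f-f^*)_+|\le\tau|f_0|+|W|\,\nu(B)\le\tau+2\tau/\gamma\le\xi.$$

*Loss.* On the last batch, $\hat{\mathbb E}|L\circ f_0-g^*|\le2\gamma+2\tau\le3\gamma$. Hence $\mathbb E_p|L\circ f_0-g^*|\le42\gamma$. By (1), pointwise,
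$$L\circ\tilde f=\max(L\circ S\circ f_0,\ L\circ W)\le g^*+|L\circ f_0-g^*|+2\gamma+(L\circ W-g^*)_+.$$
Take expectations and use (3). ∎

## 5 Choosing from a list with invalidity queries

The model $\tilde f$ may be slightly invalid even when $f^*$ is fully valid. We therefore need selection procedures that tolerate a positive budget. Throughout this section, $a\ge0$ and $\zeta\in(0,1]$ are known, and $\gamma,\delta\in(0,1/2]$.

### 5.1 Convex losses

We run a weighted vote that discounts a model wherever its density is large compared with that of the current mixture. The same discount serves as the penalty after an invalid answer.

**Algorithm 2: Risk-averse vote.** The inputs are a nonempty set $H$ of at most $N$ models, $\theta\in(0,1]$, and $a,\zeta,\delta$. Let $T=\lceil\ln(N/\delta^2)/(\theta\zeta)\rceil$ and $w_1\equiv1$. For $t=1,\dots,T$:

1. Put $\Phi_t=\sum_fw_t(f)$, $\pi_t=w_t/\Phi_t$ and $m_t=\sum_f\pi_t(f)f$. Define
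$$k_t(f,x)=\frac{m_t(x)}{m_t(x)+\theta f(x)},\qquad h_t(x)=\sum_f\pi_t(f)\,k_t(f,x)\,f(x),$$
with $0/0=1$.
2. Generate $x_t$ from $m_t$ and query it, obtaining a bit $Z_t$. Put $Z_t=0$ if $x_t=\bot$.
3. If $Z_t=1$, set $w_{t+1}(f)=w_t(f)k_t(f,x_t)$ for all $f$. Otherwise set $w_{t+1}=w_t$.

Return $h=\frac1T\sum_th_t$. *Accept* if $\Phi_{T+1}\ge\delta e^{-\theta aT}$, and otherwise *reject*.

**Lemma 11.** *Let $L$ be convex.*

1. *The output is a model with $\mathrm{Loss}(h)\le\max_{f\in H}\mathrm{Loss}(f)+\theta$.*
2. *If some $f\in H$ has $\mathrm{Inv}(f)\le a$, the algorithm rejects with probability at most $\delta$.*
3. *With probability at most $\delta$, it accepts while $\mathrm{Inv}(h)>a+\zeta$.*

*Proof.* All weights stay positive, so $m_t(x)=0$ implies $f(x)=0$ for all $f\in H$. Since $h_t\le m_t$, the output is a model. Where $m_t(x)>0$,
$$\sum_f\pi_t(f)(1-k_t(f,x))=\theta\,\frac{h_t(x)}{m_t(x)}\le\theta,\tag{4}$$
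and elsewhere the left side is zero. Convexity gives $L(ku)\le L(u)+1-k$ for $k\in[0,1]$. Together with Jensen's inequality, this yields
$$L(h_t(x))\le\sum_f\pi_t(f)L(f(x))+\theta.$$
Averaging over $x\sim p$ and applying Jensen's inequality over $t$ proves part 1.

Conditionally on the past, $w_t(f)/w_{t+1}(f)$ has mean $1+\theta\,\mathrm{Inv}(f)$. If $\mathrm{Inv}(f)\le a$, then $\mathbb E[1/w_{T+1}(f)]\le e^{\theta aT}$. Part 2 follows from Markov's inequality and $\Phi_{T+1}\ge w_{T+1}(f)$.

By (4), the conditional mean of $\Phi_{t+1}/\Phi_t$ is $1-\theta\,\mathrm{Inv}(h_t)\le e^{-\theta\,\mathrm{Inv}(h_t)}$. Hence $\mathbb E[\Phi_{T+1}e^{\theta T\,\mathrm{Inv}(h)}]\le N$. With probability at least $1-\delta$, the quantity inside this expectation is at most $N/\delta$. Acceptance then implies
$$\mathrm{Inv}(h)\le a+\frac{\ln(N/\delta^2)}{\theta T}\le a+\zeta.\qquad∎$$

**Theorem 12.** *Let $L$ be convex, and suppose that a list of $N$ models contains $\tilde f$ with $\mathrm{Inv}(\tilde f)\le a$. Using $O(\ln(N/\delta)/\gamma^2)$ samples and $O(\ln(N/\delta)/(\gamma\zeta))$ queries, one can find, with probability at least $1-\delta$, a model $h$ with*
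$$\mathrm{Loss}(h)\le\mathrm{Loss}(\tilde f)+3\gamma,\qquad\mathrm{Inv}(h)\le a+\zeta.$$

*Proof.* We search for the right loss level from coarse to fine, so that the early steps are cheap. By Hoeffding's inequality, the empirical losses $\hat\ell(f)$ of all listed models are accurate to within $\gamma$ with probability at least $1-\delta/2$.

Start with $b=0$, $\Delta=1$ and $h\equiv0$. While $\Delta>\gamma$, do the following.

- Run Algorithm 2 on $H=\{f:\hat\ell(f)\le b+\Delta/3\}$, with $\theta=\Delta/3$ and confidence parameter $\delta\gamma/(12\Delta)$. An empty $H$ counts as rejection.
- On acceptance, replace $h$ by the returned model. On rejection, increase $b$ by $\Delta/3$.
- Replace $\Delta$ by $2\Delta/3$.

The values $\gamma/\Delta$ over all calls sum to at most 3. So with probability at least $1-\delta/2$, no call has either failure described in Lemma 11. We then have the invariants
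$$b\le\hat\ell(\tilde f),\qquad\mathrm{Loss}(h)\le b+\Delta+\gamma,\qquad\mathrm{Inv}(h)\le a+\zeta.$$
Indeed, an accepted model has loss at most $b+2\Delta/3+\gamma$. A rejection implies $\tilde f\notin H$ and leaves $b+\Delta$ unchanged. At termination,
$$\mathrm{Loss}(h)\le\hat\ell(\tilde f)+2\gamma\le\mathrm{Loss}(\tilde f)+3\gamma.$$

The number of queries is
$$O\Big(\frac1{\gamma\zeta}\sum_\Delta\frac\gamma\Delta\Big(\ln\frac N\delta+\ln\frac\Delta\gamma\Big)\Big)=O\Big(\frac{\ln(N/\delta)}{\gamma\zeta}\Big),$$
because the values $\Delta/\gamma>1$ form a geometric sequence. ∎

### 5.2 Arbitrary losses

Without convexity, mixing or rescaling models can greatly increase the loss. We instead clip a single model to the density that past queries have explored.

**Theorem 13.** *For any $L$, Theorem 12 holds with $5\gamma$ in place of $3\gamma$, using $T=O\big((a+\zeta)\ln(N/\delta)/(\gamma\zeta^2)\big)$ queries and $O(\ln(NT/\delta)/\gamma^2)$ samples.*

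*Proof.* Estimate all listed losses to within $\gamma$, with failure probability $\delta/4$. Put
$$\lambda=\frac\zeta{8(a+\zeta)},\qquad J=\Big\lceil\frac{8\ln(8N/\delta)}{\lambda\zeta}\Big\rceil,\qquad T=\lceil J/\gamma\rceil.$$
Start with $c_1\equiv0$ and scores $A_1(f)=0$. In round $t\le T$, call $f$ *eligible* if $A_t(f)\le a+\zeta/4$. Let $f_t$ be an eligible model of least estimated loss, or any listed model if none is eligible. Set
$$h_t=\min(f_t,c_t),\qquad c_{t+1}=c_t+f_t/J.$$
Generate $x_t$ from $f_t$, query it, and update each score by
$$A_{t+1}(f)=A_t(f)+Z_t\,\frac{\min(f,c_{t+1})(x_t)-\min(f,c_t)(x_t)}{f_t(x_t)}.$$
The scores do not change if $x_t=\bot$. Finally, use fresh samples to estimate all $\mathrm{Loss}(h_t)$ to within $\gamma$, with failure probability $\delta/4$, and output the best $h_t$.

*Invalidity.* The score increments lie in $[0,1/J]$. Their conditional means before round $t$ telescope to $I_t(f)=\mathrm{Inv}(\min(f,c_t))$. A random variable $Y\in[0,1]$ satisfies
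$$\mathbb Ee^{\lambda Y}\le e^{(\lambda+\lambda^2)\mathbb EY},\qquad\mathbb Ee^{-\lambda Y}\le e^{-(\lambda-\lambda^2/2)\mathbb EY}.$$
Thus, for each $f$, both $e^{\lambda J(A_t-(1+\lambda)I_t)}$ and $e^{\lambda J((1-\lambda/2)I_t-A_t)}$ are supermartingales starting at 1. By Ville's maximal inequality, with probability at least $1-\delta/4$, for all $t$ and $f$,
$$(1-\lambda/2)I_t(f)-\zeta/8\le A_t(f)\le(1+\lambda)I_t(f)+\zeta/8.$$
The upper bound shows that $\tilde f$ is always eligible. The lower bound then gives
$$\mathrm{Inv}(h_t)=I_t(f_t)\le(1+\lambda)(a+3\zeta/8)\le a+\zeta.$$

*Loss.* Eligibility of $\tilde f$ gives $\mathrm{Loss}(f_t)\le\mathrm{Loss}(\tilde f)+2\gamma$. Fix $x$ and $z\in[0,1]$, and consider the rounds in which
$$L(f_t(x))\le z<L(h_t(x)).$$
After $J$ such rounds, $c_t(x)$ is at least the smallest of the corresponding $J$ densities. That density has loss at most $z$, so no further such round can occur. Integrating over $z$ gives
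$$\sum_t\big(L(h_t(x))-L(f_t(x))\big)\le J.$$
Averaging over $x\sim p$ shows that some $h_t$ has loss at most $\mathrm{Loss}(\tilde f)+3\gamma$. The final selection adds at most $2\gamma$. ∎

### 5.3 Proof of Theorem 6

Let $\gamma=\varepsilon_1/200$. Fix $f^*\in Q$ with $\mathrm{Inv}(f^*)\le\alpha$ and $\mathrm{Loss}(f^*)\le\mathsf{OPT}_\alpha+\gamma$. Run Algorithm 1, and then select from its list with $a=\alpha+\xi$. Give each stage fresh samples and failure probability $\delta/2$.

For part 1, take $\xi=\zeta=(\varepsilon_2+\gamma\alpha)/2\ge\eta/400$. Obtain $h$ from Theorem 12 and output $(1-\gamma)h$. By convexity, this rescaling adds at most $\gamma$ to the loss, which is therefore at most $\mathsf{OPT}_\alpha+161\gamma$. The invalidity is at most
$$(1-\gamma)(\alpha+\varepsilon_2+\gamma\alpha)\le\alpha+\varepsilon_2.$$

For part 2, take $\xi=\zeta=\varepsilon_2/2$ and use Theorem 13. The loss is at most $\mathsf{OPT}_\alpha+162\gamma$, and the invalidity is at most $\alpha+\varepsilon_2$.

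In both cases, the sample and query bounds follow from the bound on $\ln N$ in Theorem 10. ∎

### 5.4 Discussion

The last rescaling spends a little loss to remove all excess invalidity. This parallels the result of Sharma and Sun that a margin of improvement permits exactly optimal error under label noise.

If $\alpha=0$ and the supports happen to have small VC-dimension $v\ge1$, then $v$ can replace $d$ in the query bound. To see this, apply Lemma 4 under $\nu$ to the indicators of the supports, at scale $1/4$ and with $\tau=\gamma\xi/2$. Group the models by their net element. From each group, take a model whose empirical loss is within $\gamma$ of the group's infimum, and clip it at $W$.

Fact 3 with $\kappa=24\gamma$ and $b=1$ makes all empirical losses accurate to $72\gamma$ using $\tilde O(d/\gamma^2)$ samples. By (3), the clipped model from the group of $f^*$ has excess loss $O(\gamma)$. Its invalidity is at most $2\tau|W|\le\xi$. Theorem 13, with $\gamma$ a small enough multiple of $\varepsilon_1$, now uses $\tilde O(v/(\varepsilon_1\varepsilon_2))$ queries. So the envelope also saves a factor of $1/\varepsilon_1$, up to logarithms, under the assumptions of HKKT.

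## 6 Query lower bound

**Theorem 14.** *Let $L(u)=1-u$, $0<\varepsilon_1\le10^{-6}$, $\alpha\in[0,1/2]$ and $\varepsilon_2\ge0$, with $0<\eta=\varepsilon_2+\alpha\varepsilon_1\le10^{-3}$. For every integer $d\ge4\log_2(1/\varepsilon_1)$, there is a class $F$ of at most $2^d$ functions such that any learner that $(\varepsilon_1,\varepsilon_2,1/4)$-learns $F$ at budget $\alpha$ needs $\Omega(d/(\varepsilon_1\eta))$ queries, whatever its sample bound.*

The loss class has fat-shattering dimension at most $d$ at every scale, so this matches part 1 of Theorem 6 up to logarithms.

*Proof.* We first outline the construction. Models are indexed by codewords, and each uses a small fraction of many blocks. A further block, shared by all models, consumes almost the whole budget. Blocks outside the true codeword are slightly invalid with probability $1/2$. Revealing the status of one block takes about $1/\eta$ queries, and the learner must reveal about $d/\varepsilon_1$ blocks.

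*The code.* Let $r=\lfloor1/(8\varepsilon_1)\rfloor$, $j=\lceil d/4\rceil$ and $s=rj$. For $c\in[r]^s$, let $S_c=\{(i,c_i):i\in[s]\}$. There is a list of $2^d$ codewords with the following property:

> $(*)$ For every $V\subseteq[s]\times[r]$, at most $rs$ codewords satisfy $|S_c\cap V|\ge\max\{j,100|V|/r\}$.

Indeed, choose the codewords independently and uniformly. For fixed $V$, the intersection size is a sum of independent bits with total mean $|V|/r$. It reaches the threshold with probability at most $(e/100)^j\le2^{-d-1}$. So $rs+1$ codewords reach it with probability at most $2^{-rs-1}$. A union bound over the $2^{rs}$ sets $V$ proves the claim.

*The instance.* The domain consists of an infinite block $X_0$ and infinite blocks $X_b$ for $b\in[s]\times[r]$. Let $f_c$ be the indicator of $X_0\cup\bigcup_{b\in S_c}X_b$, and let $F$ consist of these functions for the listed codewords. Put $\beta=1000\eta$.

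Consider a learner with $n$ samples and $T\le s/(2000\beta)$ queries. Let $m$ be a large perfect square. All $o(1)$ terms below refer to $m\to\infty$. Only $m$ points of each block are used, and the others have $\mu=p=\mathrm{Inv}=0$. Spread base measure $1/2$ uniformly on the used points of $X_0$, and $1/(2s)$ on those of each other block. Then $|f_c|=1$.

Choose $c$ uniformly from the list. Set $y_b=0$ for $b\in S_c$, and let the other $y_b$ be independent fair bits. Each used point receives a mark $B_x$:

- In $X_0$, the marks are independent $\mathrm{Bernoulli}(2\alpha(1-\varepsilon_1))$ variables.
- In $X_b$, we set $B_x=y_bE_x$, where the $E_x$ are independent $\mathrm{Bernoulli}(\beta)$ variables.

Independently, choose $\sqrt m$ *secret* points uniformly among the used points of each block. Put $\mathrm{Inv}(x)=0$ on secret points and $\mathrm{Inv}(x)=B_x$ on the other used points. Let $p$ give mass $1/2$ to $X_0$ and $1/(2rs)$ to each other block, uniformly on the secret points. Then $\mathbb E_pf_c=\frac12+\frac1{2r}$, and $\mathrm{Inv}(f_c)\le\alpha$ with probability $1-o(1)$.

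*Removing the secret points.* Consider an ideal run that answers $0$ at sampled points and $B_x$ at all other used points. The sample is independent of $c$, $y$ and the marks. Given the sample, the remaining secret points are uniformly distributed and independent of the ideal run. The ideal run therefore queries one of them with probability $o(1)$, and otherwise it coincides with the real run.

Let $h$ be the ideal output, and let $\bar h_0$ and $\bar h_b$ be its averages over the used points of the blocks. With sums over $b\in[s]\times[r]$, put
$$u=1-\bar h_0,\qquad A=\frac1s\sum_b\bar h_b,\qquad D=\frac1s\sum_by_b\bar h_b.$$
The mass constraint gives $A\le2$. Apply Chebyshev's inequality to the unsampled secret points and, conditionally on $y$ and the run, to the unqueried marks. Secret and queried points form a vanishing fraction of each block. Hence, with errors tending to zero in probability,
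$$\mathbb E_ph=\frac{1-u}2+\frac A{2r}+o(1),\qquad\mathrm{Inv}(h)=\alpha(1-\varepsilon_1)(1-u)+\frac{\beta D}2+o(1).$$

Suppose that the learner succeeds, that $\mathrm{Inv}(f_c)\le\alpha$, and that these two errors are at most $\varepsilon_1$ and $\eta$ respectively. The loss guarantee gives
$$A\ge1+ru-4r\varepsilon_1\ge\tfrac12+ru,$$
so $u\le3/(2r)\le24\varepsilon_1$. The invalidity guarantee then gives $\beta D/2\le25\alpha\varepsilon_1+\varepsilon_2+\eta\le26\eta$. Thus, except with probability $o(1)$, success implies
$$A\ge1/2,\qquad D\le1/16.\tag{5}$$

*Success nearly identifies $c$.* Say that block $b$ is *opened* when the run queries an unsampled point $x\in X_b$ with $E_x=1$. Let the transcript record the sample, the learner's coins, the answers, the values $E_x$ at queried unsampled points, and $y_b$ for opened blocks. Let $R$ be the set of opened blocks. Since $\mathbb E|R|\le\beta T$, we have $|R|\le s/100$ except with probability $0.05$.

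Given $c$ and the transcript, the bits $y_b$ outside $S_c\cup R$ are independent and fair. Let $A'=\frac1s\sum_{b\notin S_c\cup R}\bar h_b$. These blocks contribute to $D$ a term with mean $A'/2$ and variance at most $1/(2s)$. So $D\ge A'/2-1/32$, except with probability $512/s\le0.01$.

On these events, (5) gives $A'\le3/16$, and therefore
$$\frac1s\sum_{b\in S_c}\bar h_b\ge\frac12-\frac3{16}-\frac1{100}\ge\frac14.$$
The set $U=\{b:\bar h_b\ge1/8\}$ then satisfies $|U\cap S_c|\ge s/8$. It always satisfies $|U|\le16s$. Hence, except with probability $0.06+o(1)$, success implies the event $\mathcal E_c$ that one of the following holds:

- (i) At some time, $j$ blocks of $S_c$ and at most $s/100$ blocks in total have been opened.
- (ii) The run ends with fewer than $j$ blocks of $S_c$ opened, and $|U\cap S_c|\ge s/8$.

*Change of measure.* Let $P_c$ be the law of the ideal transcript given $c$. Let $P_0$ be its law when all $y_b$ are fair. The event $\mathcal E_c$ is determined by the transcript stopped when the $j$th block of $S_c$ is opened, or at the end if this never happens. Each opened block of $S_c$ multiplies the likelihood ratio by at most 2, and nothing else changes it. Thus $P_c(\mathcal E_c)\le2^jP_0(\mathcal E_c)$.

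For any full transcript, at most $rs$ codewords satisfy (i), by $(*)$ applied to the first $\min\{|R|,\lfloor s/100\rfloor\}$ opened blocks. At most $rs$ satisfy (ii), by $(*)$ applied to $U$, because $s/8\ge\max\{j,1600s/r\}$. Using $r^2\le2^{d/2}$ and $d\ge79$, we obtain
$$2^{-d}\sum_cP_c(\mathcal E_c)\le2^{j-d}\cdot2r^2j\le4j\,2^{-d/4}\le0.01.$$

The learner succeeds with probability at most $0.07+o(1)<3/4$. Hence it needs $T>s/(2000\beta)=\Omega(d/(\varepsilon_1\eta))$ queries. ∎

## 7 Conclusion

For continuous convex losses, validity constraints do not change which classes are learnable uniformly over base measures, and we have determined their worst-case query cost up to logarithms. The reason is that a coarse estimate, lowered conservatively, is almost as valid as the model it approximates.

Three questions remain. We do not know whether the squared logarithm in Theorem 6 can be reduced. For non-convex losses, our upper bound reaches the rate of Theorem 14 only when $\alpha=O(\varepsilon_2)$, and we prove no converse to the sufficient condition. Finally, Example 9 shows that a characterization for a single fixed base measure would have to treat constrained and unconstrained learning separately.

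## References

- N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *JACM*, 1997.
- P. Amortila, D. Foster, N. Jiang, A. Sekhari and T. Xie. Harnessing density ratios for online reinforcement learning. *ICLR*, 2024.
- M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.
- I. Attias, A. Blum, K. Naggita, D. Saless, D. Sharma and M. Walter. PAC learning with improvements. *ICML*, 2025.
- G. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 1991.
- R. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 1978.
- S. Hanneke, A. Kalai, G. Kamath and C. Tzamos. Actively avoiding nonsense in generative models. *COLT*, 2018. arXiv:1802.07229.
- S. Hanneke, A. Mehrotra, G. Velegkas and M. Zampetakis. What is learnable in Valiant's theory of the learnable? arXiv:2605.13840, 2026.
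- D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation*, 1992.
- M. Hopkins, D. Kane, S. Lovett and G. Mahajan. Realizable learning is all you need. *COLT*, 2022.
- T. Kocák, G. Neu, M. Valko and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*, 2014.
- N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.
- B. Natarajan. On learning Boolean functions. *STOC*, 1987.
- N. Rittler and K. Chaudhuri. Distribution learning with valid outputs beyond the worst-case. *NeurIPS*, 2024. arXiv:2410.16253.
- O. Sakhi, I. Aouali, P. Alquier and N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. *NeurIPS*, 2024.
- D. Sharma and A. Sun. Conservative classifiers do consistently well with improving agents: characterizing statistical and online learning. arXiv, June 2025.
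- T. Xie, D. Foster, Y. Bai, N. Jiang and S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

## A Additional related work

- **Conservative learning.** Least consistent hypotheses appear in Natarajan (1987). Attias et al. (2025) and Sharma and Sun (2025) show how agents' improvements absorb the errors of conservative classifiers. Our map $S$ adapts the agreement-region construction of Sharma and Sun. Hanneke et al. (2026) study positive examples and membership queries with no false positives allowed. There the target set belongs to a known class, whereas our invalidity function is arbitrary.

- **Finite covers.** Learning through a cover goes back to Benedek and Itai (1991), and Hopkins et al. (2022) develop the use of data-dependent lists. The sampling step in Lemma 4 is Dudley's (1978) argument. HKKT cover the family itself in total variation, which need not be possible uniformly over base measures. The envelope and the map $S$ replace that cover.

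- **Filtered votes.** HKKT already group models by loss level and filter a mixture using a hard threshold on density ratios. Algorithm 2 combines a soft version of their filter with multiplicative weights (Littlestone and Warmuth, 1994), in the spirit of the risk-averse vote of Sharma and Sun. Its discount resembles implicit exploration (Kocák et al., 2014), and its log-weights have the form of the logarithmic smoothing estimator (Sakhi et al., 2024).

- **Coverage arguments.** The clipping and counting in Theorem 13 are related to coverability and clipped density-ratio arguments in reinforcement learning (Xie et al., 2023; Amortila et al., 2024).
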